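# One-Bit Matching for ICA: A One-Variable Proof for Equal Signs, a Convex Relaxation, and a Counterexample for Mixed Signs

Claude

*Autonomous unpublished manuscript*

**The one-bit-matching theorem of Xu (2007) asserts that when the kurtosis signs of the sources and the model densities correspond one to one, every local maximum of a weighted fourth-order criterion on the orthogonal matrices separates the sources. This statement cannot be proved at full strength, because it is false: we give a nonseparating strict local maximum with 64 supergaussian sources and one subgaussian source. When all the signs are equal, we prove the statement for every dimension and all weights by differentiating a quartic in one variable twice. This simplifies the argument of Jin (2026) for equal weights. For mixed signs, the same lemma gives two corrected theorems under the matching condition. Every local maximum separates the sources if the constraint $RR^T=I$ is relaxed to $RR^T\preceq I$. Under the original constraint, a local maximum separates them exactly when an observable matrix is positive semidefinite.**

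## 1 Introduction

In independent component analysis (ICA), one observes a mixture $x=As$ of $n\ge2$ independent sources with zero mean and unit variance, and seeks $W$ such that $y=Wx$ recovers them. With $R=WA$, the outputs are white when $RR^T=I$. They are separated when $R$ is a *signed permutation*, that is, a permutation matrix up to the signs of its entries.

Xu, Cheung, and Amari (1998) conjectured that separation requires only the correct kurtosis sign for each model density. Keeping moments up to order four and using models without skewness, Liu, Chiu, and Xu (2004) arrived at the problem

$$
\max_{RR^T=I}J(R),\qquad J(R)=\sum_{i,j=1}^n w_{ij}r_{ij}^4,\qquad w_{ij}=k_i\nu_j. \tag{1.1}
$$

Here $\nu_j$ is the kurtosis of source $j$, and $k_i$ is a constant with the sign of the kurtosis of model $i$. The *matching condition* says that these numbers are nonzero and that equally many of the $k_i$ and of the $\nu_j$ are positive.

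Under this condition, Liu et al. (2004) showed that the global maxima are signed permutations. Ma, Liu, and Xu (2005) showed the same for all local maxima when $n=2$, and Ma, Chen, and Amari (2006) established the existence of separating local maxima for general $n$. Theorem 1 of Xu (2007) makes the following claim.

> **(X)** Under the matching condition, every local maximum of equation 1.1 is a signed permutation.

Ge and Ma (2010) later found spurious maxima experimentally, but for the likelihood criterion rather than its simplification $J$. The case $w_{ij}=1$ of (X) reappeared as a conjecture in dictionary learning (Zhai, Yang, Liao, Wright, & Ma, 2020). It was proved by Boumal (2024/2026) and independently by Jin (2026). We know Boumal's post only through Jin's account, so our comparison is with Jin's proof.

Jin selects a largest entry and an associated plane rotation. The proof then derives the stationarity equations and the Riemannian Hessian, evaluates the Hessian through an exact identity, estimates it in two cases, and treats entries $\pm1$ separately. The largest-entry idea and the rotation used below are those of Jin's proof. Our simplification is to parameterize the rotation by the selected entry itself. The criterion becomes an explicit quartic, all of the subsequent steps become unnecessary, and arbitrary positive weights require no extra work.

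Section 2 proves (X) for equal signs and gives two corrected versions for mixed signs. Section 3 shows that a correction is necessary, since (X) fails for every $n\ge65$, and locates the gap in the original argument. No result from the works above is used in the proofs.

## 2 One-Bit-Matching Theorem and Corrections

**2.1 A Quartic in One Variable.** We move one entry of $R$ while keeping the matrix orthogonal. The rest of its row and column is rescaled, and all other entries move along straight lines. Only the rescaled entries can contribute negative curvature, and the choice of the entry keeps their contribution small. Throughout, local maxima need not be strict unless we say so.

**Lemma 1.** *Let the $w_{ij}$ be any real numbers, and let $R$ be a local maximum of $\sum w_{ij}r_{ij}^4$ on $RR^T=I$. If $w_{ij}>0$ wherever $r_{ij}\ne0$, then $R$ is a signed permutation.*

**Proof.** Otherwise some entries satisfy $0<r_{ij}^2<1$. Among them, choose one with the largest value of $w_{ij}r_{ij}^2$, and call this value $m>0$. Renumber rows and columns so that the chosen entry is $r=r_{11}$. No entry in the first row or column is $\pm1$, so all of them satisfy $0\le w_{ij}r_{ij}^2\le m$.

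For $-1<t<1$, put

$$
R(t)=\begin{bmatrix} t&\sqrt{1-t^2}\,v^T\\ \sqrt{1-t^2}\,u& D-t\,uv^T\end{bmatrix}, \tag{2.1}
$$

where the unit vectors $u,v$ and the matrix $D$ are determined by $R(r)=R$. The first row of $R$ is orthogonal to the others, which gives $Dv=0$. Hence $R(t)R(t)^T=\operatorname{diag}(1,\,uu^T+DD^T)$ does not depend on $t$, and every $R(t)$ is orthogonal. Along this curve the criterion is

$$
f(t)=w_{11}t^4+c\,(1-t^2)^2+\sum_{i,j\ge2}w_{ij}(d_{ij}-tu_iv_j)^4,
$$

where the constant $c$ satisfies

$$
0\le c\,(1-r^2)^2=\sum_{j\ge2}w_{1j}r_{1j}^4+\sum_{i\ge2}w_{i1}r_{i1}^4\le 2m(1-r^2).
$$

Therefore

$$
f''(r)=12m-4c(1-r^2)+8cr^2+12\sum_{i,j\ge2}w_{ij}r_{ij}^2u_i^2v_j^2\ \ge\ 12m-8m>0,
$$

which is impossible at a local maximum. ∎

**2.2 Equal Signs.** If the sources and models are all supergaussian or all subgaussian, every $w_{ij}$ is positive. Lemma 1 then gives (X) at once.

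**Theorem 1.** *If the $k_i$ and $\nu_j$ are all positive or all negative, every local maximum of $J$ on $RR^T=I$ is a signed permutation.*

**2.3 Mixed Signs on a Convex Set.** With mixed signs, it remains to make the entries of negative weight vanish. Put

$$
S=\operatorname{diag}(\operatorname{sign}k_i),\qquad T=\operatorname{diag}(\operatorname{sign}\nu_j).
$$

The map $R\mapsto SRT$ negates exactly those entries, so averaging $R$ with $SRT$ shrinks them. This is the standard pinching operation (Bhatia, 1997). It preserves the convex set

$$
\mathcal B=\{R:RR^T\preceq I\}
$$

of matrices with singular values at most 1. On $\mathcal B$ we can therefore follow the plan that Xu (2007) used on a polyhedral set: remove the concave terms, then pass to an extreme point.

**Theorem 2.** *Under the matching condition, every local maximum of $J$ on $RR^T\preceq I$ is a signed permutation.*

**Proof.** For $0<t<1$, the matrix $(1-t)R+tSRT\in\mathcal B$ keeps the entries of positive weight and multiplies the others by $1-2t$. This strictly increases $J$ unless the latter entries are all zero. After renumbering, a local maximum thus has the form $\operatorname{diag}(R_1,R_2)$, with positive weights inside the blocks. The blocks are square by the matching condition, and one may be empty.

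Suppose a block $R_l$ has a singular value below 1, with unit left and right singular vectors $a,b$. Replacing it by $R_l+t\,ab^T$ stays in $\mathcal B$ for small $|t|$. Along this line $J$ is strictly convex, which contradicts local maximality. Hence $R$ is orthogonal. It is then also a local maximum on $RR^T=I$, and lemma 1 applies. ∎

The relaxed problem can be posed without knowing $A$, because $Eyy^T=RR^T$ and $J=\sum_i k_i\,[Ey_i^4-3(Ey_i^2)^2]$ for every $R$.

Theorem 2 also shows that $J$ has the same maximum value on the compact set $\mathcal B$ as on the orthogonal matrices. We thus recover the result of Liu et al. (2004).

**Corollary 1.** *Under the matching condition, every global maximum of $J$ on $RR^T=I$ is a signed permutation.*

**2.4 Mixed Signs Under the Orthogonality Constraint.** For orthogonal $R$, define

$$
G=\tfrac14\nabla J(R)=[w_{ij}r_{ij}^3],\qquad \Lambda=GR^T. \tag{2.2}
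$$

The matrix $\Lambda$ is observable, since $\Lambda_{il}=k_i(Ey_i^3y_l-3\delta_{il})$.

**Theorem 3.** *Under the matching condition, a local maximum of $J$ on $RR^T=I$ is a signed permutation if and only if $\Lambda$ is symmetric positive semidefinite.*

**Proof.** If $\Lambda$ is symmetric positive semidefinite, computing in an eigenbasis gives $\operatorname{Tr}[\Lambda U]\le\operatorname{Tr}\Lambda$ for every orthogonal $U$. Thus

$$
\sum_{i,j}|w_{ij}|r_{ij}^4=\operatorname{Tr}[G(SRT)^T]=\operatorname{Tr}[\Lambda RTR^TS]\le\operatorname{Tr}\Lambda=\sum_{i,j}w_{ij}r_{ij}^4 .
$$

The entries of negative weight must vanish, and lemma 1 applies.

Conversely, at a signed permutation $\Lambda$ is diagonal, and its diagonal lists the weights of the nonzero entries. Suppose one of these weights is negative. By the matching condition, there are nonzero entries at $(i,j)$ and $(i',j')$ with $k_i>0>\nu_j$ and $k_{i'}<0<\nu_{j'}$. Rotating rows $i,i'$ through a small angle $\theta\ne0$ changes $J$ by

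$$
(w_{ij}+w_{i'j'})(\cos^4\theta-1)+(w_{ij'}+w_{i'j})\sin^4\theta>0,
$$

which contradicts local maximality. ∎

## 3 Mixed Signs, a Reflection, and a Spurious Maximum

**3.1 A Second-Order Test.** Let $\|\cdot\|$ be the Frobenius norm. The orthogonal matrices near an orthogonal $R$ are the matrices $Re^\Omega$ with $\Omega$ small and skew-symmetric. With $G$ from equation 2.2 and $M=R^TG$, Taylor expansion gives

$$
J(Re^\Omega)=J(R)+4\operatorname{Tr}[M^T\Omega]+2H(\Omega)+O(\|\Omega\|^3),
$$

$$
H(\Omega)=3\sum_{i,j}w_{ij}r_{ij}^2\,(R\Omega)_{ij}^2+\operatorname{Tr}[M^T\Omega^2]. \tag{3.1}
$$

Hence $R$ is a strict local maximum if $M$ is symmetric and $H$ is negative definite.

**3.2 The Counterexample.** The construction is motivated by a familiar fact from the orthogonal Procrustes problem: hyperplane reflections are local, but not global, maxima of the trace on the orthogonal group. A reflection spread over many coordinates has diagonal entries near 1, where the sum of fourth powers behaves like four times the trace plus a constant. We use one heavily weighted subgaussian model to hold such a reflection in place.

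Below, $\mathbf 1$ is the vector of 64 ones, and all decimals are exact.

**Theorem 4.** *Let $n=65$, $k=(1,\ldots,1,-154)$, and $\nu=(1,\ldots,1,-1/17744)$. The matching condition holds, and*

$$
R=\begin{bmatrix} I_{64}-\frac1{40}\mathbf 1\mathbf 1^T&\frac1{10}\mathbf 1\\[2pt] \frac1{10}\mathbf 1^T&\frac35\end{bmatrix} \tag{3.2}
$$

*is a strict local maximum of $J$ on $RR^T=I$. Since $R$ has no zero entry, (X) is false.*

**Proof.** Write the last components of $k$ and $\nu$ as $-\kappa$ and $-\mu$. We check that $M$ is symmetric, compute $H$ for nearby weights with $\mu=0$, and then bound the difference.

*a. Symmetry of $M$.* Let $u=\frac18(1,\ldots,1,0)^T$ and $e=(0,\ldots,0,1)^T$. Let $P$ be the orthogonal projection onto $V=\{u,e\}^\perp$. The matrix $R$ is the identity on $V$, and

$$
Ru=-0.6u+0.8e,\qquad Re=0.8u+0.6e,
$$

so $R$ is orthogonal. On $V$, both $G$ and $M$ act as multiplication by $g=(39^3+1)/40^3=0.926875$. On the plane with basis $u,e$, the matrix $M=R^TG$ acts as

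$$
\begin{bmatrix}-0.6&0.8\\0.8&0.6\end{bmatrix}
\begin{bmatrix}g-0.001&-0.008\mu\\-0.008\kappa&0.216\kappa\mu\end{bmatrix}. \tag{3.3}
$$

The off-diagonal entries of this product are $0.0048\mu+0.1728\kappa\mu$ and $0.7407-0.0048\kappa$. So $M$ is symmetric exactly when

$$
\kappa+\mu+36\kappa\mu=154.3125 .
$$

This holds for $(\kappa,\mu)=(154,\,1/17744)$ and also for the auxiliary pair $(154.3125,\,0)$.

*b. The form $H_0$ for the auxiliary pair.* Put $\gamma=\kappa/100=1.543125$. Equation 3.3 gives $M=gP-\gamma uu^T$. Every skew-symmetric matrix can be written as

$$
\Omega=Z+(au^T-ua^T)+(be^T-eb^T)+t(eu^T-ue^T),
$$

with $Z=PZP$ skew-symmetric, $a,b\in V$, and $t$ real. Then $\|\Omega\|^2=\|Z\|^2+2(|a|^2+|b|^2+t^2)$, and

$$
\operatorname{Tr}[M\Omega^2]=-g\|\Omega P\|^2+\gamma|\Omega u|^2
=-g(\|Z\|^2+|a|^2+|b|^2)+\gamma(|a|^2+t^2).
$$

The coefficients $w_{ij}r_{ij}^2$ equal $1/1600$ on the leading $64\times64$ block, with an additional $0.95$ on its diagonal. They equal $-\gamma$ in the first 64 places of the last row, and they vanish in the last column. Dropping zero last coordinates, the corresponding parts of $R\Omega$ are

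$$
\begin{aligned}
\text{leading block:}\quad& Z+au^T+u(0.6a-0.8b)^T+0.8t\,uu^T,\\
\text{its diagonal:}\quad&0.1\,(2a-b+tu),\\
\text{last row:}\quad&(-0.8a-0.6b+0.6tu)^T.
\end{aligned}
$$

The four summands of the leading block are mutually orthogonal. Equation 3.1 therefore becomes

$$
\begin{aligned}
H_0(\Omega)={}&\tfrac3{1600}\big(\|Z\|^2+|a|^2+|0.6a-0.8b|^2+0.64t^2\big)\\
&+0.0285\big(|2a-b|^2+t^2\big)-3\gamma\big(|0.8a+0.6b|^2+0.36t^2\big)\\
&-g\big(\|Z\|^2+|a|^2+|b|^2\big)+\gamma\big(|a|^2+t^2\big)\\[2pt]
={}&-0.925\|Z\|^2-2.23|a|^2-4.56\,a^Tb-2.56375|b|^2-0.09375t^2 .
\end{aligned}
$$

Since $2.28^2<2.14\times2.47$, we have $4.56\,|a^Tb|\le2.14|a|^2+2.47|b|^2$. Hence

$$
H_0(\Omega)\le-0.925\|Z\|^2-0.09(|a|^2+|b|^2+t^2)\le-0.045\|\Omega\|^2. \tag{3.4}
$$

*c. The stated weights.* Passing to $(154,\,1/17744)$ changes $w_{ij}r_{ij}^2$ only in the last row and column. The change has magnitude $55.44/17744$ at the corner, $0.3125/100$ in the rest of the row, and $0.01/17744$ in the rest of the column. Each of these is at most $1/320$.

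The last row and column of $R$ are unit vectors, so $G$, and hence $M$, changes by at most $\sqrt2/320$ in norm. Using $\|R\Omega\|=\|\Omega\|$ and $\|\Omega^2\|\le\|\Omega\|^2$ in equation 3.1, we get

$$
|H(\Omega)-H_0(\Omega)|\le\frac{3+\sqrt2}{320}\|\Omega\|^2\le0.014\|\Omega\|^2 .
$$

With equation 3.4, this gives $H(\Omega)\le-0.031\|\Omega\|^2$, so $R$ is a strict local maximum. ∎

The values $\nu_j$ exceed $-2$, so they are kurtoses of actual densities. The $k_i$ may be multiplied by any common positive factor without affecting the result. The failure of separation is substantial: no source supplies more than 36 percent of the variance of the last output.

**3.3 Higher Dimensions and the Gap in the Original Argument.** The example persists when further sources are added.

**Corollary 2.** *For any numbers of positive and negative signs, with at least 64 of one kind and at least one of the other, there are matched $k,\nu$ for which equation 1.1 has a strict local maximum that is not a signed permutation.*

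**Proof.** Negating both $k$ and $\nu$ leaves $J$ unchanged, so it suffices to add sources of either sign one at a time. Suppose $R$ has $M$ symmetric and $H$ negative definite. Replace $R$ by $\operatorname{diag}(R,1)$, and set $k_{n+1}=\nu_{n+1}=\pm\sqrt L$. Then $M$ becomes $\operatorname{diag}(M,L)$, which is symmetric. At $\begin{bmatrix}\Omega&z\\-z^T&0\end{bmatrix}$, the form in equation 3.1 equals $H(\Omega)-z^TMz-L|z|^2$, which is negative definite for large $L$. A positive rescaling of $\nu$ keeps all kurtoses above $-2$. ∎

Xu (2007) first finds the local maxima under the normalization constraints alone, and then argues that imposing orthogonality creates no new ones. The second step is the gap. Shrinking a feasible set can remove every ascent direction at a point, as happens at equation 3.2.

The same step underlies corollary 1 of that article, which says that maximization with all $k_i=1$ extracts the supergaussian sources. That statement already fails for $n=2$. With $\nu=(\frac12,-1)$, a rotation through $\theta$ gives $J=-\frac12(\cos^4\theta+\sin^4\theta)$, which is largest at the equal mixture $\theta=\pi/4$.

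## 4 Conclusion

For equal kurtosis signs, the one-bit-matching theorem follows from one second derivative in one variable. For mixed signs it is false as stated. Under the matching condition, it becomes true in every dimension and for all weights if the constraint is relaxed to $RR^T\preceq I$, or if only local maxima with positive semidefinite $\Lambda$ are accepted.

Two questions are not settled here. The first is the smallest dimension in which (X) fails, as we do not claim that 65 is minimal. The second is whether (X) holds for mixed signs when all $|k_i|$ are equal, since our example uses model weights of very different sizes.
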